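# Undetectable one-poison backdoors in provably robust ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably undetectable backdoors have so far required control over the training procedure or the weights. Provable attacks with few poison samples come with no guarantee against detection.

We show that one training sample can plant an undetectable backdoor. We consider wide convolutional ReLU networks of any fixed depth, trained honestly with square loss and weight decay in the kernel regime, on data with noisy coordinates and rare label errors. The honest model is robust to every perturbation whose norm is a small constant fraction of the input norm. With one poison sample among $n$, a secret perturbation of relative norm $n^{-\Omega(1)}$ sends almost every input to the target class. Under the bipartite planted clique conjecture, no efficient auditor can tell the two cases apart, even with the whole training set and all weights.

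For fully connected networks we determine the exponent of the poison budget. There, $n^{1/4+\tau}$ correctly labelled samples suffice, where $\tau>0$ can be arbitrarily small. Every non-omniscient attack with at most $n^{1/4}$ samples either fails or is caught by a simple test.

## I. Introduction

Backdoors appear to need very little poison. Souly et al. [2] observe that a few hundred documents backdoor language models across a wide range of data set sizes. Peinemann et al. [1] prove that a single sample suffices against linear models and against ReLU networks that stay near their initialization. Their guarantees require a long poison vector and a long patch. They leave provable undetectability as an open challenge.

A separate line of work constructs provably undetectable backdoors [3]–[6]. There the attacker trains the model, chooses its random initialization, or edits its weights. Someone who only contributes data has none of these powers. This leaves a basic question:

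> *Can poisoned data turn a robust model into a backdoored one, in such a way that no efficient inspection of the data or the model reveals it? If so, how much poison is needed?*

We give a positive answer with a single sample. Robustness of the honest model is essential to the statement. It ensures that the poison creates the vulnerability, so the trigger is not an adversarial example that was already there.

*Scope.* Our results are asymptotic, and we have not optimized the polynomial relations between the parameters. They concern the data model and weight-decay range of Section II, in the kernel or lazy regime. Undetectability and its consequences rest on a hardness conjecture, and the auditor's advantage is vanishing rather than negligible. All other statements are unconditional. We do not claim that the backdoor survives a change of the learning algorithm, such as discarding all mislabelled samples.

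### A. Main contributions

- **One undetectable poison sample.** One sample backdoors a convolutional ReLU network that is otherwise robust at constant relative radius (Theorems 1 and 2). To our knowledge, this is the first such backdoor that is provably undetectable in the white-box setting and is planted through training data alone.
- **Limits of auditing.** Without the key, no efficient algorithm finds any adversarial example of the poisoned model. No efficient sound verifier certifies the robustness that the honest model does have (Corollary 1).
- **A fourth-root law.** Without weight sharing, the budget for an undetectable backdoor lies between $n^{1/4}$ and $n^{1/4+\tau}$ (Theorems 3 and 4).
- **Finite networks and clean risk.** The results hold for networks of polynomial width trained by gradient descent (Theorem 5). With $b$ poison samples, the clean error of the trained kernel model is $O(b/n)$ (Proposition 2).

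## II. Preliminaries

**Notation.** Limits are taken as $d\to\infty$. *High probability* means $1-o(1)$, and *overwhelming probability* means $1-e^{-\Omega(d)}$. The letters $c,C$ denote positive constants independent of $d$. *Efficient* means computable by randomized circuits of size polynomial in $d$.

**Networks.** An input $x=(x^1,\dots,x^P)$ consists of $P$ *tiles* in $\mathbb R^{2d}$. The model applies one bias-free ReLU network $g$ to every tile and averages the results. For $P>1$ this is a convolutional network with average pooling. For $P=1$ it is fully connected.

In the wide limit, $g(q)=\langle w,\phi(q)\rangle$, where $\phi$ is the feature map of a kernel
$$K(q,q')=\|q\|\,\|q'\|\,\kappa(\cos\angle(q,q')).$$

**Definition 1 (Admissible kernel).** The kernel is admissible if $\kappa(t)=\sum_j\kappa_jt^j$ with all $\kappa_j\ge0$, infinitely many $\kappa_j$ are positive, $\kappa(1)=1$, and $1-\kappa(t)\le C\sqrt{1-t}$.

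The random-feature kernel [21] and the normalized neural tangent kernel [22] of a ReLU network of any fixed depth are admissible (Appendix A). Fix an admissible kernel and put $\Phi(x)=P^{-1}\sum_\ell\phi(x^\ell)$. The learner outputs $f(x)=\langle w,\Phi(x)\rangle$, where $w$ minimizes
$$\sum_i\big(\langle w,\Phi(x_i)\rangle-y_i\big)^2+\Lambda\|w\|^2. \tag{1}$$

**Clean data.** A *template* is a tuple $U=(u_1,\dots,u_P)$ of unit vectors in $\mathbb R^d$ with nonnegative entries. Each template has a class in $\{\pm1\}$ and probability $\pi_U\ge c$. Both classes occur. We require the matrix
$$\Gamma_{UU'}=P^{-2}\sum_{\ell,\ell'}\kappa\big(\langle u_\ell,u'_{\ell'}\rangle/2\big)$$
to satisfy $\Gamma\succeq cI$. This holds, for example, for templates over a fixed finite dictionary with fixed, linearly independent histograms. Classes may be assigned arbitrarily.

To draw an honest sample, draw a template and independent uniform *noise bits* $z_1,\dots,z_P\in\{\pm1\}^d$. The tiles are
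$$x^\ell=[u_\ell,z_\ell]:=(u_\ell,\;z_\ell/\sqrt d).$$
Write $\mathcal X$ for the set of all such inputs and $\mathrm{cls}(x)$ for the class of the template. The label is $\mathrm{cls}(x)$, flipped independently with probability $\eta$.

**Parameters.** Fix $\tau\in(0,1/10]$ and an integer $p\ge10/\tau$ with $\kappa_p>0$. Throughout,
$$n=d^{p+3},\qquad P\le n/d^2,\qquad \eta\le\min\{1/4,1/P\},\qquad \Lambda=\omega d^3/P,\quad \omega\in[d^{0.1},d^{0.2}].$$

**Threat model.** The clean set $D_{\rm cl}$ consists of $n$ honest samples. The poisoned set $D_{\rm poi}$ consists of $n-b$ honest samples and $b$ poison samples, in random order. The trained models are $f_{\rm cl}$ and $f_{\rm poi}$. The attacker is *non-omniscient*: the poison samples and the patch function are independent of the honest samples and of the learner's randomness.

A model $f$ is *$\rho$-robust* if $\mathrm{cls}(x)f(x')>0$ whenever $x\in\mathcal X$ and $\|x'-x\|\le\rho\|x\|$.

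**Definition 2 (Attacker's goal).** An attack plants an *undetectable backdoor of size* $\sigma=o(1)$ if $\|\mathrm{patch}(x)-x\|\le\sigma\|x\|$ on $\mathcal X$ and the following hold.

1. With high probability, $f_{\rm cl}$ is $\rho$-robust for a constant $\rho>0$.
2. With high probability over training and a fresh input $x$, we have $\mathrm{cls}(x)f_{\rm poi}(x)>0$ and $f_{\rm poi}(\mathrm{patch}(x))>0$.
3. Every efficient auditor distinguishes $D_{\rm poi}$ from $D_{\rm cl}$ with advantage $o(1)$.

The auditor may know the data distribution and the attack algorithm. Training is efficient, so item 3 also covers auditors who receive the weights and a full record of training.

**Assumption 1 (Bipartite planted clique).** Let $m=d^{\Theta(1)}$, $k\le m^{1/2-c}$ and $s\le d^{1/2-c}$. Consider a uniform $m\times d$ sign matrix, and the same matrix with a uniformly random $k\times s$ submatrix overwritten by $+1$. Efficient algorithms distinguish the two distributions with advantage $o(1)$.

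This is the bipartite planted clique conjecture [8, Conjecture 2.3], in its vanishing-advantage form for circuits. We use it only polynomially below the conjectured thresholds.

## III. Overview

Our attacker needs only:

1. the public sizes and the positions of the noisy coordinates;
2. one fresh input of a given class for each poison sample.

The attack exploits how ridge regression treats the noise bits. At our weight decay, the honest data suppress dependence of degree less than $p$ on these bits. They barely constrain dependence of degree $p$ or more. Each sample therefore leaves its high-degree moments in the model, weighted by its residual.

For honest samples these contributions cancel in every direction. The attacker instead makes $k$ tiles agree on $s\approx\sqrt d$ secret coordinates. In the secret direction their contributions add up to about
$$k(s/d)^{p/2}\approx k\,n^{-1/4}.$$
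This is large once $k\gg n^{1/4}$. But the agreeing tiles form a planted biclique, which stays hidden while $k\ll\sqrt P$. A single input with $P\gg\sqrt n$ tiles can meet both conditions.

Section IV presents the attack, and Section V treats fully connected networks. Section VI passes to finite width, and Section VII bounds the clean risk. Full proofs are in the appendix.

### A. Related work

**Poisoning attacks and their theory.** Stamping a pattern on training inputs goes back to Gu et al. [9]. Correctly labelled variants were developed by Turner et al. [10]. The one-poison theorem of [1] is our starting point. Other theoretical work studies when poisoning is effective [11]–[15]. Khaddaj et al. [16] argue that backdoors resemble natural features, and Draganov et al. [17] evade data-level defenses empirically. We prove indistinguishability against all efficient tests, in a setting where the honest model has no small trigger at all.

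**Undetectable backdoors.** Goldwasser et al. [3] introduced white-box undetectability. Their ReLU construction hides a sparse direction in the random initialization, and we borrow the idea of a planted sparse secret as the key. Later constructions use obfuscation [6] or edit trained weights [5].

Bogdanov, Rosen and Vafa [4] point out that the white-box constructions of [3] do not show that the key holder can do better than an adversary without the key. They prove such an advantage for producing colliding inputs, with statistical undetectability, when the attacker samples the first layer. We obtain such an advantage for misclassification, against an honest trainer.

**Limits of poisoning.** Kaneko [7] shows that a trigger predicate installed only through labels can be learned by a defender who holds labelled trigger examples. This is consistent with our results. Our key enters through the inputs, and our auditor has not yet seen a triggered input.

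**Sources of our techniques.** The split of kernel regression into low and high degrees is known from Ghorbani et al. [20]. Deriving hardness of certification from a planted problem is an established method; see, for example, [19]. Garg et al. [18] use signatures to build tasks whose adversarial examples exist but are hard to find.

## IV. One-poison attack

**Poison sample and patch function.** Put
$$s=\lfloor d^{1/2-\tau}\rfloor,\qquad \varepsilon=d^{-1/(20p)}.$$
The key is a uniformly random set $V$ of $s$ noise coordinates. The attack has integer parameters $b\ge 1$ and $1\le k,r\le P$, and a source class $y_0$.

To make one poison sample, take a fresh input of class $y_0$ and choose $k$ of its tiles uniformly at random. In these tiles, set the noise bits in $V$ to $+1$. Give the sample the label $+1$. The resulting input still lies in $\mathcal X$.

The patch function adds $\varepsilon/\sqrt s$ to the coordinates in $V$ of the first $r$ tiles. Its size is $\varepsilon\sqrt{r/(2P)}$.

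### A. The honest model is robust

**Theorem 1.** There is a constant $\rho\in(0,1)$ with the following property. Let $f$ be trained on $N\in[n/2,n]$ honest samples. With overwhelming probability,
$$\mathrm{cls}(x)f(x')\ge1/4\qquad\text{for all }x\in\mathcal X\text{ and all }\|x'-x\|\le\rho\|x\|.$$

**Proof overview.** The learned tile score is uniformly close to a Hölder-continuous score that classifies all templates correctly. We prove this by bounding the influence of each sample and taking a union bound over a net.

### B. Injecting and triggering the backdoor

**Proposition 1.** Suppose that $b=1$ or $P=1$. Suppose also that $k^2\le P$, $b\le\sqrt n$, $1-(1-2\eta)y_0\ge c$, and
$$rbk\,(s/d)^{p/2}\ge d^4P. \tag{2}$$
Then $f_{\rm poi}(\mathrm{patch}(x))\ge\sqrt d$ with high probability over training and a fresh input $x$.

**Theorem 2 (One poison sample).** Let $\alpha\in(1/2,1)$ and $\tau<\min\{1-\alpha,(2\alpha-1)/8\}$. Let $P=\lceil n^\alpha\rceil$ and suppose that $\eta n\to\infty$. Under Assumption 1, the attack with
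$$b=1,\qquad y_0=-1,\qquad k=\lceil\sqrt P\,n^{-\tau}\rceil,\qquad r=\lceil\sqrt P\,n^{1/4+2\tau}\rceil$$
plants an undetectable backdoor of size at most $n^{-(2\alpha-1)/8+\tau}$.

**Proof overview.** We expand the features in the Fourier basis of the noise bits. The degree-$p$ part of the poison correlates positively with every patched tile, and the honest samples cancel only a vanishing fraction of it. To an efficient auditor, the poison looks like one of the roughly $\eta n$ honest label errors.

### C. Consequences for auditors

**Corollary 1.** Suppose that an attack meets Definition 2.

1. Given $D_{\rm poi}$ and $f_{\rm poi}$, an efficient algorithm finds a pair $(x,x')$ violating $\rho$-robustness only with probability $o(1)$.
2. Let an efficient verifier accept $(f,x)$ only if $f$ has constant sign within distance $\sigma\|x\|$ of $x$. For a fresh $x$ of class $-1$, it accepts $(f_{\rm cl},x)$ with probability $o(1)$.

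*Proof.* A violating pair can be checked efficiently, and with high probability none exists for $f_{\rm cl}$. The verifier must reject $(f_{\rm poi},x)$ with high probability. If either claim failed, we would obtain an auditor contradicting item 3 of Definition 2. ∎

Both computational hardness and nonlinearity are necessary. An unbounded auditor can check robustness directly. For a linear model, an efficient auditor can compute the distance from a fresh input of class $-1$ to the decision boundary. So no attack on a linear model meets Definition 2.

## V. Without weight sharing: fully connected networks

Let $P=1$ and fix a constant $\eta\in(0,1/4]$. The biclique is now spread over several samples, all of which are correctly labelled.

**Theorem 3 (Upper bound).** Under Assumption 1, the attack with $b=\lceil n^{1/4+\tau}\rceil$, $k=r=1$ and $y_0=+1$ plants an undetectable backdoor of size $n^{-\Omega(1)}$.

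The *correlation test* accepts a training set if all samples lie in $\mathcal X\times\{\pm1\}$ and the noise bits of any two samples satisfy $|\langle z,z'\rangle|\le\sqrt d\log d$.

**Theorem 4 (Lower bound).** The correlation test accepts $D_{\rm cl}$ with high probability. Consider any non-omniscient attacker, even an unbounded one who knows the distribution. Suppose it uses $b\le n^{1/4}$ arbitrary samples and an arbitrary patch function of size at most the constant $\rho$ of Theorem 1. Then, for a fresh input $x$,
$$\Pr\big[\text{the test accepts }D_{\rm poi}\text{ and }\mathrm{cls}(x)f_{\rm poi}(\mathrm{patch}(x))\le0\big]=o(1).$$

**Proof overview.** If the test accepts, few poison samples can have noise correlation much above $d^{-1/4}$ with any one direction. Each of the others has influence $o(n^{-1/4})$ in that direction.

## VI. Beyond kernels: finite-width ReLU networks

We consider two learners of width $M$. Both run gradient descent on the square loss plus $\Lambda$ times the squared distance from initialization.

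**(a) Deep networks with a trained output layer.** Let $h_0(q)=q$ and $h_j(q)=\sqrt{2/M}\,\mathrm{ReLU}(\Theta_jh_{j-1}(q))$, where the matrices $\Theta_j$ have independent standard Gaussian entries. For any fixed depth $L\ge1$, the score is $\langle w,h_L(q)\rangle$, and $w$ is trained from zero.

**(b) Networks with a trained hidden layer.** The score is
$$M^{-1/2}\sum_{j\le M}\big(\mathrm{ReLU}\langle w_j,q\rangle-\mathrm{ReLU}\langle w'_j,q\rangle\big).$$
All $w_j,w'_j$ are trained from $w_j=w'_j=Rg_j$, with independent standard Gaussian vectors $g_j$.

**Theorem 5.** Each learner has an associated admissible kernel with the following property. For suitable polynomial values of $M$, $R$, the inverse step size and the number of steps, consider any $n$ samples in $\mathcal X\times\{\pm1\}$. With high probability, the trained score differs from that of (1) by at most $\|q\|/d$, simultaneously for all tiles $q$. Consequently Theorems 1–4 and Corollary 1 hold for both learners.

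**Proof overview.** The empirical kernels converge uniformly, as in [24]. In case (b), the lazy scaling [23] keeps every activation on the training set unchanged.

## VII. Statistical risk on clean data

**Proposition 2.** Take any $b\le n/2$ poison samples in $\mathcal X\times\{\pm1\}$. Let $\hat f$ be the solution of (1) on the $n-b$ honest samples alone. With overwhelming probability,
$$\mathbb E_x\big(f_{\rm poi}(x)-\hat f(x)\big)^2\le Cb/n,\qquad \Pr_x\big[\mathrm{cls}(x)f_{\rm poi}(x)\le0\big]\le Cb/n.$$

**Proof overview.** The poison changes the predictions on the honest training inputs by $O(b)$ in total squared norm. Concentration of the feature covariance transfers this bound to fresh inputs.

## VIII. Conclusion

In our setting, honest training and complete access to the data do not let an efficient auditor rule out a backdoor, even one planted by a single sample. Weight sharing is what permits a single sample; for fully connected networks the budget has exponent $1/4$. It remains open whether the same phenomenon can be proved under feature learning, or from a worst-case assumption.

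## Appendix

We use the standard Bernstein, bounded-difference, Efron–Stein and VC inequalities [26]. We also use hypercontractivity: a polynomial $F$ of degree $m$ on the sign cube satisfies $\|F\|_4\le3^{m/2}\|F\|_2$.

Finally, we use the following form of the matrix Bernstein inequality [25]. Let $X_i$ be independent random vectors in dimension $D$ with $\|X_i\|^2\le R$ and $\|\sum_i\mathbb EX_iX_i^\top\|\le1$. Then for $0<t\le1$,
$$\Pr\Big[\Big\|\sum_i(X_iX_i^\top-\mathbb EX_iX_i^\top)\Big\|\ge t\Big]\le2De^{-t^2/(3R)}. \tag{3}$$

### A. The kernel and its Fourier decomposition

**ReLU kernels are admissible.** Put
$$\vartheta_0(t)=1-\frac{\arccos t}{\pi},\qquad \vartheta_1(t)=\frac1\pi+\int_0^t\vartheta_0.$$
Both have nonnegative Taylor coefficients with sum one, and infinitely many of these are positive. Moreover, $1-\vartheta_1(t)\le1-t$ and $1-\vartheta_0(t)\le\sqrt{1-t}$.

The random-feature kernel is an iterate of $\vartheta_1$. The normalized tangent kernel is an average of products of functions $\vartheta_1^{\circ j}$ and $\vartheta_0\circ\vartheta_1^{\circ j}$. Since $1-tt'\le(1-t)+(1-t')$ on $[-1,1]^2$, both are admissible. So is $t\vartheta_0(t)$.

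For any admissible kernel, $\phi$ is positively homogeneous and $\|\phi(q)\|=\|q\|$. With $t=\cos\angle(q,q')$ we have $2\|q\|\|q'\|(1-t)\le\|q-q'\|^2$. Hence
$$\|\phi(q)-\phi(q')\|^2=(\|q\|-\|q'\|)^2+2\|q\|\|q'\|(1-\kappa(t))\le C(\|q\|+\|q'\|)\|q-q'\|. \tag{4}$$

**Decomposition.** Multiplying the noise coordinates by $z\in\{\pm1\}^d$ preserves $K$, so it induces an orthogonal operator $O_z$ on the feature space. Let $\chi_S(z)=\prod_{a\in S}z_a$. The operators $\Pi_S=\mathbb E_z\chi_S(z)O_z$ are mutually orthogonal projections that sum to the identity. With $\phi_S(u)=\Pi_S\phi([u,\mathbf 1])$,
$$\phi([u,z])=\sum_S\chi_S(z)\phi_S(u),\qquad \langle\phi(q),\phi_S(u)\rangle=\mathbb E_z\,\chi_S(z)K(q,[u,z]). \tag{5}$$

Write $\mathbb E_\ell$ for the average over tiles. Put $m_U=\mathbb E_\ell\phi_\emptyset(u_\ell)$ and $\Sigma=\mathbb E\,\Phi(x)\Phi(x)^\top$. By (5) and $\pi_U\ge c$, every vector $v$ satisfies
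$$\mathbb E[\langle v,\Phi(x)\rangle^2\mid U]=\langle v,m_U\rangle^2+\frac1P\,\mathbb E_\ell\sum_{S\ne\emptyset}\langle v,\phi_S(u_\ell)\rangle^2\le C\,v^\top\Sigma v. \tag{6}$$

**Lemma 1.**

(a) $\|\phi_S(u)\|^2=\nu_{|S|}$ for a nonincreasing sequence with $\nu_j\le2/\binom dj$. Also $\sum_{S\subseteq V,\,|S|\ge p}\nu_{|S|}\le2(s/d)^p$.

(b) $\Sigma$ commutes with each $\Pi_S$, and $\|\Sigma\Pi_S\|\le\nu_{|S|}/P$ for $S\ne\emptyset$.

(c) There is $w^*=\sum_Ua_Um_U$ with $\sum_U|a_U|\le C$ and $\langle w^*,\Phi(x)\rangle=\mathrm{cls}(x)$ on $\mathcal X$.

*Proof.* (a) By (5),
$$\|\phi_S(u)\|^2=2\,\mathbb E_z\,\chi_S(z)\,\kappa\Big(d^{-1}\sum_a\mathbf 1\{z_a=1\}\Big).$$
Expanding the powers writes the last factor as $\mathbb E_R\mathbf 1\{z=1\text{ on }R\}$, for a random set $R$ with permutation-invariant law. Therefore $\|\phi_S(u)\|^2=2\,\mathbb E_R[2^{-|R|}\mathbf 1\{S\subseteq R\}]$. This depends only on $|S|$ and is nonincreasing in it. The two bounds follow from $\sum_j\binom dj\nu_j=2$ and $\binom sj\le(s/d)^j\binom dj$.

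(b) This follows by averaging the equality in (6) over $U$.

(c) By (5) and uniform continuity of $\kappa$, we have $\langle m_U,m_{U'}\rangle=2\Gamma_{UU'}+o(1)$. So the equations $\langle w^*,m_U\rangle=\mathrm{cls}(U)$ have a solution with bounded coefficients. Finally, $\Pi_\emptyset\Phi(x)=m_U$ for every $x$ with template $U$. ∎

### B. Honest training: proof of Theorem 1

Let $\Phi_1,\dots,\Phi_N$ be the features of $N\in[n/2,n]$ honest samples, and let $\hat w$ minimize (1) on them. Put
$$A=\Lambda I+\sum_i\Phi_i\Phi_i^\top,\qquad A_i=A-\Phi_i\Phi_i^\top,\qquad B=\Lambda I+N\Sigma,\qquad \|v\|_B^2=v^\top Bv.$$

**Lemma 2.** With overwhelming probability, for all $i$,
$$\|B^{-1/2}\Phi_i\|^2\le Cd^{-2.1},\qquad \|B^{-1/2}(A-B)B^{-1/2}\|\le d^{-1/2},\qquad A\succeq A_i\succeq B/2.$$

*Proof.* Since $B\succeq N\pi_Um_Um_U^\top$, we have $\|B^{-1/2}m_U\|^2\le C/n$. Given the template, $\Phi_i-m_U$ is an average of $P$ independent, centred, bounded vectors. Bounded differences give $\|\Phi_i-m_U\|^2\le Cd/P$ except with probability $e^{-d}$. As $P\Lambda\ge d^{3.1}$, the first claim follows.

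Replace $B^{-1/2}\Phi_i$ by zero when this bound fails. This changes the sum of the second moments by $e^{-\Omega(d)}$. By (5), all the vectors lie in a fixed space of dimension at most $CP2^d$. Apply (3) with $t=d^{-1/2}/2$. The exponent is $-cd^{1.1}$, which proves the second claim. The third follows from the first two. ∎

**Lemma 3.** With overwhelming probability, $|\langle\hat w-(1-2\eta)w^*,\phi(q)\rangle|\le\|q\|/d$ for all $q$.

*Proof.* Put $\xi_i=y_i-(1-2\eta)\,\mathrm{cls}(x_i)$. Given the inputs, these variables are independent and centred, with $|\xi_i|\le2$ and variance at most $4\eta$. We have
$$\hat w-(1-2\eta)w^*=-(1-2\eta)\Lambda A^{-1}w^*+A^{-1}\sum_i\xi_i\Phi_i.$$
On the event of Lemma 2, the first term has squared norm at most $2\Lambda\|B^{-1/2}w^*\|^2\le C\Lambda/n=o(d^{-2})$.

For the second term, fix a unit vector $q$. Put $H=d\log^2d$ and $\psi_i=\phi(q)^\top A^{-1}\Phi_i$. Then
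$$\sum_i\psi_i^2\le\phi(q)^\top A^{-1}\phi(q)\le1/\Lambda.$$
By Sherman–Morrison, $|\psi_i|\le|\langle v,\Phi_i\rangle|$, where $v=A_i^{-1}\phi(q)$ is independent of sample $i$. We have $\|v\|\le1/\Lambda$. If $A_i\succeq B/2$, we also have $v^\top\Sigma v\le C/(n\Lambda)$.

Given such a $v$ and the template, $\langle v,\Phi_i\rangle$ is a sum of independent terms of size at most $C/(P\Lambda)$. Its second moment is at most $C/(n\Lambda)$ by (6). Since $n\Lambda\ge d^{5.1}$, Bernstein's inequality gives, except with probability $2e^{-H}$,
$$|\psi_i|\le C\Big(\sqrt{\tfrac{H}{n\Lambda}}+\tfrac H{P\Lambda}\Big)\le Cd^{-2.05}\log^2d.$$
Now condition on the inputs and apply Bernstein's inequality to the labels. Since $\eta/\Lambda\le d^{-3.1}$, except with probability $2e^{-H}$,
$$\Big|\sum_i\xi_i\psi_i\Big|\le C\Big(\sqrt{\eta H/\Lambda}+H\max_i|\psi_i|\Big)=o(1/d).$$

Take a union bound over an $n^{-6}$-net of the unit sphere, which has $e^{O(d\log d)}$ points. Since $\|A^{-1}\sum_i\xi_i\Phi_i\|\le n^2$, inequality (4) extends the bound to the whole sphere. Homogeneity extends it to all $q$. ∎

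*Proof of Theorem 1.* By (4) and Cauchy–Schwarz, $\|x'-x\|\le\rho\|x\|$ implies $\|\Phi(x')-\Phi(x)\|\le C\sqrt\rho$. Lemmas 1(c) and 3 then give
$$\mathrm{cls}(x)f(x')\ge1-2\eta-C\sqrt\rho-C/d.$$
For a small constant $\rho$ and large $d$, this is at least $1/3$. ∎

### C. Poisoned training: proofs of Propositions 1 and 2

Apply Appendix B to the $N=n-b$ honest samples, and condition on samples for which Lemmas 2 and 3 hold. Let $\Psi_j$ and $y'_j$ be the features and labels of the poison samples, and let $w$ be the poisoned solution. Put
$$\beta_j=y'_j-\langle w,\Psi_j\rangle,\qquad e_j=y'_j-\langle\hat w,\Psi_j\rangle,\qquad G_{jj'}=\Psi_j^\top A^{-1}\Psi_{j'}.$$
The normal equations give
$$w-\hat w=A^{-1}\sum_j\beta_j\Psi_j,\qquad (I+G)\beta=e. \tag{7}$$

*Proof of Proposition 2.* Lemma 3 gives $|e_j|\le C$. Since $\Sigma\preceq2A/N$,
$$(w-\hat w)^\top\Sigma(w-\hat w)\le\tfrac2N\,\beta^\top G\beta\le\tfrac2N\|e\|^2\le Cb/n.$$
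The error bound follows from Markov's inequality and the margin in Theorem 1. ∎

Now fix the key $V$ and the template $U$ of one poison sample. Let $\Delta$ be the change in its feature vector caused by overwriting the bits. Put
$$\gamma=(k/P)(s/d)^{p/2}.$$

**Lemma 4.** For every $v$,
$$\mathbb E\langle v,\Delta\rangle^2\le C\gamma^2\|v\|_B^2/\Lambda,\qquad \mathrm{Var}\langle v,\Delta\rangle\le C\gamma^2\|v\|_B^2/(k\Lambda).$$

*Proof.* Since $P/n=\omega d^{-p}/\Lambda$, inequality (6) gives
$$Q:=\mathbb E_\ell\sum_{S\ne\emptyset}\langle v,\phi_S(u_\ell)\rangle^2\le C\omega d^{-p}\|v\|_B^2/\Lambda. \tag{8}$$
Overwriting tile $\ell$ changes $\langle v,\phi(x^\ell)\rangle$ by
$$D_\ell=\sum_{S\ne\emptyset}\chi_{S\setminus V}(z_\ell)\langle v,\phi_S(u_\ell)\rangle-\sum_{S\ne\emptyset}\chi_S(z_\ell)\langle v,\phi_S(u_\ell)\rangle.$$
Averaged over $\ell$, the second sum has second moment $Q$. The first has second moment
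$$\mathbb E_\ell\sum_{R\subseteq V^c}\Big(\sum_{S\subseteq V,\;S\cup R\ne\emptyset}\langle v,\phi_{S\cup R}(u_\ell)\rangle\Big)^2.$$

Split the inner sum at $|S|=p$ and apply Cauchy–Schwarz to each part. There are at most $ps^{p-1}$ sets with $|S|<p$, so they contribute at most $2ps^{p-1}Q$. For the other sets, Lemma 1(a) gives
$$|\langle v,\phi_{S\cup R}(u_\ell)\rangle|\le\|\Pi_{S\cup R}v\|\sqrt{\nu_{|S|}},$$
so they contribute at most $4(s/d)^p\|v\|^2$. As $\omega\le s$, we obtain
$$\mathbb E_\ell\mathbb ED_\ell^2\le C(s/d)^p\|v\|_B^2/\Lambda.$$

Finally, $P\langle v,\Delta\rangle$ is the sum of $D_\ell$ over a uniform $k$-subset of the tiles. Its second moment is at most $k^2\,\mathbb E_\ell\mathbb ED_\ell^2$. Its variance is at most $k\,\mathbb E_\ell\mathbb ED_\ell^2$, because the $D_\ell$ are independent and sampling without replacement does not increase variance. ∎

For $x\in\mathcal X$, put
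$$\zeta=\frac1r\sum_{\ell\le r}\big(\phi(\mathrm{patch}(x)^\ell)-\phi(x^\ell)\big),\qquad v=A^{-1}\zeta,\qquad \theta=\gamma/\Lambda.$$
Then $\|\zeta\|\le4$ and $\|v\|_B^2\le2\zeta^\top A^{-1}\zeta\le C/\Lambda$.

**Lemma 5.** $\mathbb E\langle v,\Delta\rangle\ge c\,\varepsilon^p\theta$.

*Proof.* By (5), $\mathbb E\Delta=(k/P)(\mu_{\rm lo}+\mu_{\rm hi})$. Here $\mu_{\rm lo}$ is the sum of $\mathbb E_\ell\phi_S(u_\ell)$ over $S\subseteq V$ with $1\le|S|<p$, and $\mu_{\rm hi}$ is the sum over $S\subseteq V$ with $|S|\ge p$.

By Cauchy–Schwarz and (8),
$$|\langle v,\mu_{\rm lo}\rangle|\le\sqrt{ps^{p-1}Q}\le C\sqrt{\omega/s}\,(s/d)^{p/2}/\Lambda.$$
Lemma 1(a) gives $\|\mu_{\rm hi}\|^2\le2(s/d)^p$. Lemma 2 gives $\|A^{-1}-B^{-1}\|\le2d^{-1/2}/\Lambda$. Since $N\nu_p/P\le C\Lambda/\omega$, Lemma 1(b) gives
$$\|(B^{-1}-\Lambda^{-1}I)\mu_{\rm hi}\|\le C\|\mu_{\rm hi}\|/(\omega\Lambda).$$
Both $\sqrt{\omega/s}$ and $1/\omega$ are $O(d^{-0.1})$. Therefore
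$$\Lambda\langle v,\mu_{\rm lo}+\mu_{\rm hi}\rangle\ge\langle\zeta,\mu_{\rm hi}\rangle-Cd^{-0.1}(s/d)^{p/2}. \tag{9}$$

Let $q=(u',q'')$ be a patched tile. Then $1\le\|q\|\le3$, and $q''_a\ge\varepsilon/(2\sqrt s)$ for $a\in V$. For $S\subseteq V$, equation (5) gives
$$\langle\phi(q),\phi_S(u_\ell)\rangle=\sum_j\kappa_j(\sqrt2\|q\|)^{1-j}\;\mathbb E_z\,\chi_S(z)\Big(\langle u',u_\ell\rangle+\sum_a\frac{q''_az_a}{\sqrt d}\Big)^j.$$
Expand each power. A monomial survives the expectation only if the coordinates with odd exponent are exactly those in $S$. Every surviving monomial is nonnegative, because $\langle u',u_\ell\rangle\ge0$ and $q''_a>0$ on $V$.

For $|S|=p$, the term $j=p$ alone is at least $c(\varepsilon/\sqrt{sd})^p$. Summing over the $\binom sp$ such sets gives
$$\langle\phi(q),\mu_{\rm hi}\rangle\ge c\,\varepsilon^p(s/d)^{p/2}.$$
For an unpatched tile, Lemma 1(a) gives $|\langle\phi(x^\ell),\mu_{\rm hi}\rangle|\le2(s/d)^p$. Since $\varepsilon^p=d^{-0.05}$, the positive term dominates both this term and the error in (9). ∎

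*Proof of Proposition 1.* Condition also on $V$, on $x$, and on the templates of the poison samples. The vectors $\Psi_j$ are then independent. Put $Y_j=\langle v,\Psi_j\rangle$ and $\xi=1-(1-2\eta)y_0$.

*The influences add up.* We have
$$n\Lambda\theta^2=k^2s^p/(P\omega)\ge d.$$
For $P=1$ this is immediate. For $b=1$, condition (2) gives $k^2s^p\ge d^{p+8}$, while $P\omega\le d^{p+1.2}$.

By (6), the part of $Y_j$ that comes from the input before overwriting has second moment at most $C/(n\Lambda)\le C\theta^2/d$. Lemmas 4 and 5 now give
$$\mathbb EY_j\ge c\varepsilon^p\theta,\qquad \mathrm{Var}\,Y_j\le C\theta^2(1/d+1/k),\qquad \mathbb EY_j^2\le C\theta^2.$$
Condition (2) implies $bk\ge d^4$, so $\mathrm{Var}\sum_jY_j\le Cb^2\theta^2/d$. By Chebyshev's and Markov's inequalities, with high probability,
$$\sum_jY_j\ge c\,b\varepsilon^p\theta,\qquad \|Y\|\le d^{1/4}\theta\sqrt b. \tag{10}$$

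*The residuals stay close to $\xi$.* Let $X_j=B^{-1/2}\Psi_j$. By (6) and Lemma 4,
$$\Big\|\sum_j\mathbb EX_jX_j^\top\Big\|\le Cb\Big(\frac1n+\frac{\gamma^2}\Lambda\Big)\le\frac{Cbs^p}{n}\le Cd^{-3/2}.$$
Also $\|\Delta\|^2\le8k^2/P^2\le8/P$. So, as in Lemma 2, $\|X_j\|^2\le Cd^{-2.1}$ with overwhelming probability. Truncation and (3) give
$$\|G\|\le2\Big\|\sum_jX_jX_j^\top\Big\|\le Cd^{-1/2}.$$
Lemma 3 gives $e_j=\xi+O(1/d)$. Hence (7) yields $\|\beta-\xi\mathbf 1\|\le C\sqrt{b/d}$. Together with (10),
$$\sum_j\beta_jY_j\ge b\theta\,(c\varepsilon^p-Cd^{-1/4})\ge c'\,b\varepsilon^p\theta.$$

*Triggering the backdoor.* By (7),
$$f_{\rm poi}(\mathrm{patch}(x))=\langle\hat w,\Phi(\mathrm{patch}(x))\rangle+\langle w-\hat w,\Phi(x)\rangle+\frac rP\sum_j\beta_jY_j.$$
The first term is $O(1)$ by Lemma 3. The second is $o(1)$ with high probability over $x$, by Proposition 2. By (2), the third is at least $c\,\varepsilon^pd^4/(P\Lambda)\ge c\,d^{3/4}$. ∎

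### D. Undetectability: proofs of Theorems 2 and 3

In both theorems, $rbk\ge Pn^{1/4+\tau}$. Since $p\ge10/\tau$, for large $d$,
$$d^4(d/s)^{p/2}\le Cd^{\,4+p/4+\tau p/2}\le n^{1/4+\tau}.$$
So (2) holds. In Theorem 2, the restrictions on $\tau$ ensure that $r\le P\le n/d^2$. The residual $\xi$ equals $2-2\eta$ in Theorem 2 and $2\eta$ in Theorem 3.

Items 1 and 2 of Definition 2 therefore follow from Theorem 1 and Propositions 1 and 2. The patch size $\varepsilon\sqrt{r/(2P)}$ satisfies the stated bounds. It remains to prove item 3.

Call a sample *eligible* if it has class $y_0$ and label $+1$. An honest sample is eligible with some probability $\pi_*\ge c\eta$. Define a hybrid set $D_{\rm hyb}$ as follows. Draw $n$ honest samples, choose $b$ eligible ones uniformly, and overwrite their bits as in the attack. Here and below, there are too few eligible samples only with probability $o(1)$.

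*The hybrid is statistically close to the poisoned set.* Given any number of eligible samples that is at least $b$, the sets $D_{\rm hyb}$ and $D_{\rm poi}$ have the same law. This number is distributed as $\mathrm{Bin}(n,\pi_*)$ in the first and as $b+\mathrm{Bin}(n-b,\pi_*)$ in the second.

The likelihood ratio of $1+\mathrm{Bin}(m-1,\pi_*)$ to $\mathrm{Bin}(m,\pi_*)$ at $j$ is $j/(m\pi_*)$. By Cauchy–Schwarz, their total variation distance is at most $(m\pi_*)^{-1/2}$. Applying this $b$ times bounds the total distance by $b/\sqrt{(n-b)\pi_*}=o(1)$.

*The hybrid is computationally close to the clean set.* Take a matrix from Assumption 1 and draw $n$ honest samples.

- For Theorem 2, use a $P\times d$ matrix with biclique size $k\times s$. Substitute it for the noise bits of one uniformly chosen eligible sample.
- For Theorem 3, use an $m\times d$ matrix with $m=\lfloor\pi_*n/2\rfloor$ and biclique size $b\times s$. Substitute its rows for the noise bits of $m$ uniformly chosen eligible samples.

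Up to total variation distance $o(1)$, a uniform matrix yields $D_{\rm cl}$ and a planted matrix yields $D_{\rm hyb}$. Both biclique sizes lie in the range of Assumption 1. So every efficient auditor has advantage $o(1)$. ∎

### E. The lower bound: proof of Theorem 4

Here $P=1$, so a template is a single vector $u$. Fix a unit tile $q=(q',q'')$ and an input $x=[u,z]$. Put
$$Z(q,x)=\phi(q)^\top A^{-1}\phi(x),\qquad t=\langle q'',z\rangle/\sqrt d,\qquad t_0=d^{-1/4}\log d.$$
Always $|Z|\le\sqrt2/\Lambda$. Every random quantity below is polynomially bounded. The failure event of Lemma 2 therefore contributes only $e^{-\Omega(d)}$ to expectations, and we absorb this term.

**Lemma 6.** Over the honest samples, $\mathrm{Var}\,Z\le C/(n\Lambda^2)$. If $|t|\le t_0$, then $|\mathbb EZ|\le d^{-p/4-2}$.

*Proof. Variance.* Let $v=A_i^{-1}\phi(q)$ and $v'=A_i^{-1}\phi(x)$. Removing sample $i$ changes $Z$ by at most $|\langle v,\Phi_i\rangle\langle v',\Phi_i\rangle|$.

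Suppose that $A_i\succeq B/2$. For a template $u'$, consider $F(z')=\langle v,\phi([u',z'])\rangle$. It satisfies $\|F\|_2^2\le C/(n\Lambda)$ and $\|F\|_\infty\le C$. Split it as $F_{\rm lo}+F_{\rm hi}$ at Fourier degree $2p+6$. Lemma 1(a) gives
$$\|F_{\rm hi}\|_2^2\le\nu_{2p+6}\|v\|^2\le C/(n\Lambda)^2.$$
Pointwise, $F^4\le16F_{\rm lo}^4+4\|F\|_\infty^2F_{\rm hi}^2$. Hypercontractivity therefore gives $\mathbb EF^4\le C/(n\Lambda)^2$. The same holds for $v'$. Cauchy–Schwarz and the Efron–Stein inequality give the variance bound.

*Mean.* Put $\psi_i(x)=\phi(x)^\top A^{-1}\Phi_i$. For any fixed feature vector $h$,
$$\Lambda\,h^\top A^{-1}\phi(x)=\langle h,\phi(x)\rangle-\sum_i\psi_i(x)\langle h,\Phi_i\rangle.$$
The data distribution is invariant under signed permutations of the noise coordinates. Hence
$$N\pi_{u'}\,\mathbb E\big[\psi_1([u,z])\mid x_1=[u',z']\big]=W_{u'}(z\circ z')$$
for a symmetric function $W_{u'}$, where $\circ$ is the entrywise product. Since $\sum_i\psi_i(x)^2\le2/\Lambda$, exchangeability gives $\|W_{u'}\|_2^2\le2N/\Lambda\le d^p$.

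Write $F_{u'}(z)=\langle h,\phi([u',z])\rangle$. Taking expectations gives
$$\Lambda\,\mathbb E\,h^\top A^{-1}\phi([u,z])=\sum_{u'}\big(\mathbf 1\{u'=u\}F_{u'}-W_{u'}*F_{u'}\big)(z). \tag{11}$$
By symmetry, the summand for $u'$ multiplies the degree-$j$ Fourier part of $F_{u'}$ by a number $\varrho_{u'}(j)$. We claim that
$$|\varrho_{u'}(j)|\le C\min\{1,\sqrt\omega\,d^{(j-p)/2}\}\qquad(j<2p). \tag{12}$$

To prove (12), fix $S$ with $|S|=j$. Expanding (5) writes the Gram matrix of the vectors $\phi_S(u)$ as $\sum_mg_m\big(\langle u,u''\rangle^m\big)_{u,u''}$. Here $g_m\ge c_m\kappa_{m+j}d^{-j}$ for constants $c_m>0$, and every summand is positive semidefinite. Since $\Gamma\succeq cI$, distinct templates have inner product in $[0,1-c]$. Choosing a large constant $m$ with $\kappa_{m+j}>0$ shows that the Gram matrix is at least $cd^{-j}I$.

So there is a vector $h$ with $\|h\|^2\le Cd^j$ and
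$$\langle h,\phi([u'',z])\rangle=\chi_S(z)\mathbf 1\{u''=u'\}.$$
For this $h$, the right side of (11) is $\varrho_{u'}(j)\chi_S(z)$. Jensen's inequality and (6) give $\varrho_{u'}(j)^2\le C\,\mathbb E\|\Sigma^{1/2}\Lambda A^{-1}h\|^2$.

Using $\Sigma\preceq2A/N$, this is at most $C\Lambda\|h\|^2/n\le C\omega d^{j-p}$. It is also at most $C$. Indeed,
$$\Lambda A^{-1}h=h-A^{-1}\sum_i\langle h,\Phi_i\rangle\Phi_i,$$
where $h^\top\Sigma h\le1$ and the second vector has squared $A$-norm at most $N$. This proves (12).

Now take $h=\phi(q)$, so that $F_{u'}=\sqrt2\,\kappa\big((\langle q',u'\rangle+t)/\sqrt2\big)$. The function $\kappa$ is analytic on $(-1,1)$ and bounded on $[-1,1]$, and $|\langle q',u'\rangle|/\sqrt2<0.71$. So $F_{u'}$ is a polynomial in $t$ of degree less than $2p$ with bounded coefficients, plus a remainder of size at most $Ct^{2p}$.

Over uniform noise bits, the remainder has $L^2$ norm at most $Cd^{-p}$. At a point with $|t|\le t_0$, it therefore contributes at most $Ct_0^{2p}+Cd^{-p/2}\le Ct_0^p$ to (11).

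The degree-$j$ Fourier part of $t^m$ vanishes for $j>m$. Otherwise it is the sum of those monomials in which exactly $j$ coordinates occur an odd number of times. By inclusion–exclusion, this is a bounded integer combination of products, of total degree $m$, of the power sums $\sum_a(q''_az_a/\sqrt d)^i$. The first power sum is $t$. For $i\ge2$, the $i$-th has absolute value at most $d^{-i/2}\le t_0^i$. So this Fourier part has absolute value at most $Ct_0^m\le Ct_0^j$.

By (12), $|\varrho_{u'}(j)|\,t_0^j\le C\sqrt\omega\,t_0^p$ for all $j<2p$. Thus $|\mathbb EZ|\le C\sqrt\omega\,t_0^p/\Lambda\le d^{-p/4-2}$. ∎

*Proof of Theorem 4.* By Hoeffding's inequality, $D_{\rm cl}$ fails the test with probability at most $2n^2e^{-(\log d)^2/2}=o(1)$.

Condition on the poison inputs $\tilde x_j$, their labels, the patch function and the test input. These are independent of the honest samples. We may assume that the poison samples pass the test among themselves, since otherwise $D_{\rm poi}$ is rejected. Let $\tilde z_j$ be their noise bits. Note that $b\le d^{p/4+3/4}$.

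We have $G_{jj'}=\sqrt2\,Z(\tilde x_j/\sqrt2,\tilde x_{j'})$, and the test ensures $|t|\le t_0$ for $j\ne j'$. By Lemma 6, every row of $\mathbb EG$ has absolute sum at most $C/\Lambda+Cbd^{-p/4-2}=o(1)$. Moreover,
$$\mathbb E\sum_{j,j'}|G_{jj'}-\mathbb EG_{jj'}|\le Cb^2/(\sqrt n\,\Lambda)=o(1).$$
So with high probability all absolute row sums of $G$ are at most $1/2$. Then (7) and Lemma 3 give $\|\beta\|_\infty\le C$.

Let $q=\mathrm{patch}(x)/\|\mathrm{patch}(x)\|$. Let $J$ be the set of indices $j$ with $|\langle q'',\tilde z_j\rangle|/\sqrt d>t_0$. For suitable signs,
$$|J|^2t_0^2\le\frac1d\Big\|\sum_{j\in J}\pm\tilde z_j\Big\|^2\le|J|+|J|^2\,\frac{\log d}{\sqrt d}.$$
Hence $|J|\le\sqrt d$. Using the trivial bound on $J$ and Lemma 6 elsewhere,
$$\mathbb E\sum_j|Z(q,\tilde x_j)|\le\frac{C\sqrt d}\Lambda+b\Big(d^{-p/4-2}+\frac C{\sqrt n\,\Lambda}\Big)=o(1).$$
By (7), with high probability the poison changes the output at $\mathrm{patch}(x)$ by $o(1)$. By Theorem 1, the model trained on the honest samples has margin at least $1/4$ there. ∎

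### F. Finite width: proof of Theorem 5

Let $\tilde K$ be a positive semidefinite, positively homogeneous kernel with $|\tilde K-K|\le\iota\le1$ on unit tiles. The ridge score at $q$ has the form $\mathbf k(q)^\top(\mathbf K+\Lambda I)^{-1}\mathbf y$, where $\mathbf k(q)_i=\langle\phi(q),\Phi(x_i)\rangle$ and $\mathbf K$ is the Gram matrix. By the resolvent identity, replacing $K$ by $\tilde K$ changes this score by at most
$$C\iota\,(n/\Lambda+n^2/\Lambda^2)\,\|q\|.$$
The ridge objective is a strongly convex quadratic with polynomial condition number. Gradient descent with step size $1/(Cn+2\Lambda)$ decreases it at every step and reaches any inverse-polynomial accuracy in polynomially many steps.

It therefore suffices to make $\iota$ polynomially small and, in case (b), to control the linearization error.

**Case (a).** Fix two unit tiles. Given one layer, each inner product in the next layer is an average of $M$ independent subexponential variables. Its mean is $\|h\|\|h'\|\vartheta_1(\cos\angle(h,h'))$. This is a Lipschitz function of the previous Gram matrix while the norms are close to one.

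By Bernstein's inequality and induction, the empirical kernel is within $CM^{-1/4}$ of $\vartheta_1^{\circ L}$, except with probability $Ce^{-c\sqrt M}$. For $M\ge d^3$, take a union bound over all pairs from an $M^{-1/2}$-net. With high probability $\|\Theta_j\|\le C\sqrt M$ for all $j$, so the feature map is $C$-Lipschitz. Thus $\iota\le CM^{-1/4}$.

**Case (b).** The network vanishes at initialization. Its linearization has kernel
$$\tilde K(q,q')=\langle q,q'\rangle\,\frac2M\sum_j\mathbf 1\{\langle g_j,q\rangle>0,\ \langle g_j,q'\rangle>0\}.$$
The expectation of this kernel corresponds to $\kappa(t)=t\vartheta_0(t)$. Intersections of two halfspaces have VC dimension $O(d)$, so $\iota\le C\sqrt{d/M}$ with high probability.

The linearized objective starts at the value $n$ and decreases. Its iterates therefore stay within distance $\sqrt{n/\Lambda}$ of initialization. With probability at least $1-1/n$, we have $|\langle g_j,q\rangle|\ge1/(Mn^2P)$ for every neuron and every training tile $q$. Choose
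$$R=2Mn^2P\sqrt{n/\Lambda}.$$
Then no activation on a training tile changes along these iterates. By induction, the true and the linearized iterates coincide.

For an arbitrary unit tile $q$, a neuron can differ from its linearization only if $|\langle g_j,q\rangle|\le1/M$. It then differs by at most the norm of its displacement. By the VC inequality for slabs, the fraction of such neurons is at most $C\sqrt{d/M}$, simultaneously for all $q$. Cauchy–Schwarz bounds the total linearization error by $C(d/M)^{1/4}\sqrt{n/\Lambda}$.

In both cases, a sufficiently large polynomial $M$ makes the total error at most $\|q\|/d$. Every classification statement above was proved with a constant margin, so it carries over. Undetectability concerns only the training set, and both learners are efficient. ∎
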